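# The Optimal Accuracy of Gramian-Type Formulae for Riccati Exponential Semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bishop and Del Moral expressed the exponential semigroup of a matrix Riccati equation through the stabilizing fixed point and one Gramian. They also gave the fixed point explicitly for a class of self-adjoint drifts. This article determines how far such formulae can be taken. We consider finite expressions, defined near a scalar model, that use sums, products, transposes, arbitrary holomorphic matrix functions, Gramians and Sylvester equations, but no traces or individual entries. No such expression gives the semigroup, the flow, or either definite fixed point in all dimensions, even for normal drifts.

We also find the best possible local accuracy, measured by a commutator defect $\varepsilon$ that vanishes on self-adjoint and on commuting models. In sufficiently large dimension, the optimal error with $d$ nested rounds of Gramians or Sylvester equations has order exactly $\varepsilon^{3^d}$. With $d\ge1$ such steps in total, the optimal exponent is $2^{d+1}-1$ for a fixed point and $2^d-1$ for the semigroup. The last exponent is attained through the Floquet-type formula.

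## 1 Introduction

The purpose of this article is to find out how explicit a representation of a Riccati exponential semigroup can be. The Floquet-type form of Bishop and Del Moral [1] involves one implicitly defined matrix and one Gramian. We prove that neither can be eliminated within a large class of formulae. We then compute exactly how much accuracy each further Gramian provides.

### 1.1 Notation

We write $\mathcal M_r$ for the real $(r\times r)$-matrices, and $\mathcal S_r^0$, $\mathcal S_r^+$ for the positive semi-definite and positive definite ones. The transpose of $X$ is $X'$, with no conjugation when $X$ is complex. We use the spectral norm and set $[X,Y]=XY-YX$.

If $f$ is holomorphic on a possibly disconnected neighbourhood of the spectrum of $X$, then $f(X)$ is defined by Cauchy's formula. The divided differences $f[y_0,\dots,y_m]$ are holomorphic functions of their nodes.

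### 1.2 Riccati Equations and the Floquet Form

A *model* is a quadruple $\theta=(A,R,S,Q)\in\mathcal M_r\times\mathcal S_r^+\times\mathcal S_r^+\times\mathcal S_r^0$. With $\Lambda(P):=AP+PA'+R-PSP$, its flow and exponential semigroup solve
$$\partial_t\phi_t(Q)=\Lambda(\phi_t(Q)),\qquad \partial_tE_t(Q)=(A-\phi_t(Q)S)\,E_t(Q),$$
with $\phi_0(Q)=Q$ and $E_0(Q)=I$. Let $P_\infty>0>P_\infty^-$ be the two definite zeros of $\Lambda$, and set
$$B=A-P_\infty S,\qquad \mathbb S_t=\int_0^te^{sB'}Se^{sB}\,ds .$$
It is proved in [1] that the bracket below is invertible and that
$$
\begin{gathered}
E_t(Q)=e^{tB}\,[I+(Q-P_\infty)\mathbb S_t]^{-1},\\
\phi_t(Q)=P_\infty+E_t(Q)(Q-P_\infty)e^{tB'},\qquad P_\infty^-=P_\infty-\mathbb S_\infty^{-1}.
\end{gathered}\tag{1.1}
$$
When $SA=A'S\ge0$, the same article gives the two fixed points as
$$\big[A\pm(A^2+RS)^{1/2}\big]S^{-1}.\tag{1.2}$$

We shall also use the classical Hamiltonian description (see [2]):
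$$H=\begin{pmatrix}-A'&S\\R&A\end{pmatrix},\qquad \binom XY=f(H)\binom IQ .\tag{1.3}$$
For $f(\omega)=e^{t\omega}$, differentiation gives $YX^{-1}=\phi_t(Q)$ and $X=(E_t(Q)')^{-1}$. If $Q$ is replaced by $0$ and $f$ is the indicator of the right (resp. left) open half-plane, then $YX^{-1}=P_\infty$ (resp. $P_\infty^-$).

### 1.3 Some History and Related Literature

The expression for $\phi_t(Q)$ in (1.1) is due to Prach, Tekinalp and Bernstein [3]. Del Moral and Horton [4] obtained a discrete time Floquet form, which is applied to ensemble filters in [5]. All of these representations take the fixed point as given.

On the negative side, Bourgeois [6] showed that the generic unilateral matrix equation of degree $k$ and size $n$ leads to the Galois group $S_{kn}$. Such results obstruct solutions by radicals. They do not address arbitrary matrix functions or approximate formulae.

On the constructive side, Kleinman's iteration [7] converges quadratically with one Lyapunov equation per step. The two-sided iteration of Absil and Van Dooren [8] for invariant subspaces converges cubically with two Sylvester equations per step. Our constructions adapt these ideas and the perturbation series for spectral projectors [9].

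The main contribution of this article is the matching lower bounds, for which we know of no precedent. The question resembles that of Kung and Traub [10] for scalar root finding. Here, however, the scalar problem is solved at no cost by (1.2), and the whole obstruction comes from non-commutativity.

### 1.4 Gramian-Type Formulae

Throughout, we fix $t>0$ and a scalar model
$$\theta_*=(a_*I,\ \rho_*I,\ \sigma I,\ qI),\qquad a_*\in\mathbb R,\quad \rho_*,\sigma>0,\quad q\ge0,$$
and we set $\gamma=(a_*^2+\rho_*\sigma)^{1/2}$.

A **formula** is a finite list of steps producing complex $(r\times r)$-matrices, one of which is the output. It starts from $A,R,S,Q$ and constants $cI$, $c\in\mathbb C$. Each step is of one of two kinds.

1. Take a sum, a product or a transpose of earlier results.
2. Arrange earlier results in a block *upper triangular* matrix $\mathbf M=(M_{\mu\nu})_{1\le\mu\le\nu\le b}$, and read off the blocks of $f(\mathbf M)$. Here $f$ is any function holomorphic near the spectrum of $\mathbf M$ at $\theta_*$.

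At $\theta_*$ all results are multiples of $I$, so a formula is analytic near $\theta_*$ in every dimension. Its constants and functions may depend on $t$ and $\theta_*$.

Steps of the second kind with $b=1$ include inverses, roots, exponentials and logarithms. They are **free**, as are steps of the first kind. Steps with $b\ge2$ are called **Gramian steps**.

For example, take $\mathbf M=\begin{pmatrix}X&W\\0&Y\end{pmatrix}$. If $f=1$ near the spectrum of $X$ and $f=0$ near that of $Y$, then the corner $Z$ of $f(\mathbf M)$ solves $XZ-ZY=W$. If $f(\omega)=e^{t\omega}$, then $Z=\int_0^te^{(t-s)X}We^{sY}ds$. Thus one two-block step computes a Gramian, or solves a Lyapunov or Sylvester equation that is nonsingular at $\theta_*$. Larger values of $b$ give iterated integrals of matrix exponentials [11].

The **depth** of a formula is the length of the longest sequence of Gramian steps in which each depends on the preceding one. A **target** is any of
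$$P_\infty,\qquad P_\infty^-,\qquad \phi_t(Q),\qquad E_t(Q).$$
We call a model **normal** if $AA'=A'A$, $S=\sigma I$ and $Q=qI$.

**Theorem 1.1 (No closed form).** *For every formula $F$ and every target $T$, and in every sufficiently large dimension, there are normal models arbitrarily close to $\theta_*$ at which $F\ne T$.*

So (1.2) has no extension in this class from symmetric to normal drifts. By (1.3), one function of a *full* $2\times2$ block matrix would suffice. The theorem shows that no finite number of functions of block triangular matrices can replace it.

Section 2 states sharp quantitative versions of Theorem 1.1, and Section 3 applies them to the Floquet form. The lower bounds are proved in Section 4.

## 2 The Optimal Orders of Accuracy

Write $A=A_s+A_a$ with $A_s=\frac12(A+S^{-1}A'S)$, and define the **defect**
$$\varepsilon(\theta)=\big\|[A_a,A_s]\big\|+\big\|[A_a,RS]\big\| .$$
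It vanishes when $SA=A'S$, and also when $A,A',R,S$ commute. A formula $F$ has **order** $m>0$ for $T$ in dimension $r$ if, for some $c<\infty$,
$$\|F(\theta)-T(\theta)\|\le c\,\varepsilon(\theta)^m\tag{2.1}$$
for all models of dimension $r$ in a neighbourhood of $\theta_*$.

We say that a class of formulae has **optimal order $k$** for $T$ if both of the following hold.

* Some formula in the class has order $k$ in every dimension.
* In each dimension $r\ge2k+2$, no formula in the class has an order $m>k$, even if (2.1) is required only for normal models.

Our main results are the following.

**Theorem 2.1.** *Let $d\ge0$ and $b\ge2$, and let $\beta$ be the smallest odd integer with $\beta\ge b$. Consider the formulae of depth at most $d$ whose steps have at most $b$ blocks. Their optimal order is $\beta^d$ for each of the four targets. In particular, it is $3^d$ for two-block steps.*

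This theorem places no limit on the number of steps performed in parallel. When all Gramian steps are counted, the targets have different costs.

**Theorem 2.2.** *Let $d\ge1$. Consider the formulae with at most $d$ Gramian steps, each having two blocks. Their optimal order is*
$$2^{d+1}-1\quad\text{for }P_\infty\text{ and for }P_\infty^-,\qquad\qquad 2^d-1\quad\text{for }\phi_t(Q)\text{ and for }E_t(Q).$$

The formulae attaining Theorem 2.2 are given next. Those attaining Theorem 2.1 are derived in Appendix A.

### 2.1 An Explicit Optimal Scheme

We start from the following extension of (1.2):
$$P_0^\pm=G^\pm S^{-1},\qquad G^\pm=A_s\pm(A_s^2+RS)^{1/2}.\tag{2.2}$$
The matrices $A_s$ and $RS$ are fixed by $X\mapsto S^{-1}X'S$. Hence so is $G^\pm$, and $P_0^\pm$ is symmetric. For any $G$ we have
$$\Lambda(GS^{-1})\,S=[A_a,G]+A_s^2+RS-(G-A_s)^2.\tag{2.3}$$
Therefore $\Lambda(P_0^\pm)S=[A_a,G^\pm]$. This is $O(\varepsilon)$, by Cauchy's formula and the identity
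$$[A_a,(\omega-X)^{-1}]=(\omega-X)^{-1}[A_a,X](\omega-X)^{-1}.$$
At $\theta_*$, the matrices $P_0^\pm$ equal the two fixed points, where the derivative of $\Lambda$ is $\mp2\gamma$ times the identity. So $P_0^+$ and $P_0^-$ are free formulae of order $1$ for $P_\infty$ and $P_\infty^-$.

**Lemma 2.3.** *Let $P$ be a real symmetric formula of order $m_1$ for one of $P_\infty,P_\infty^-$. Let $M$ be a real symmetric formula of order $m_2$ for the other. Put $Z=(P-M)^{-1}$ and $C=A-MS+\Lambda(M)Z$, and solve*
$$\widehat ZC+C'\widehat Z=S+Z\Lambda(M)Z.\tag{2.4}$$
*Then $M+\widehat Z^{-1}$ is real symmetric and has order $2m_1+m_2$ for the first fixed point.*

*Proof.* At $\theta_*$ we have $C=\pm\gamma I$, so (2.4) is nonsingular nearby. Let $P_\star$ be the first fixed point and put $Z_\star=(P_\star-M)^{-1}$. Expand $\Lambda(P_\star)=0$ around $M$ and multiply by $Z_\star$ on both sides. This gives
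$$Z_\star\Lambda(M)Z_\star+Z_\star(A-MS)+(A-MS)'Z_\star=S .$$
Together with (2.4), it yields
$$(\widehat Z-Z_\star)C+C'(\widehat Z-Z_\star)=(Z-Z_\star)\Lambda(M)(Z-Z_\star)=O(\varepsilon^{2m_1+m_2}).\qquad\square$$

Start from $P=P_0^\pm$ and keep $M=P_0^\mp$ fixed. Then $d$ applications of the lemma give the orders $3,7,\dots,2^{d+1}-1$. For comparison, the quadratic convergence of Kleinman's iteration guarantees order $2^d$ from the same starting point.

For $E_t(Q)$ and $\phi_t(Q)$, use $d-1$ steps to approximate $P_\infty$ to order $2^d-1$. Insert the result in (1.1), using the last step for $\mathbb S_t$. This proves the attainability part of Theorem 2.2.

## 3 Applications to the Floquet Form

An exact formula has every order. By Theorem 2.1, a formula of depth $d$ with at most $b$ blocks per step can therefore be exact on the normal models near $\theta_*$ only if
$$r<2\beta^d+2 .$$
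This proves Theorem 1.1.

Theorem 2.2 and the construction above show that the Floquet form makes optimal use of any budget of two-block steps. The semigroup costs exactly one step more than the fixed point. That extra step is needed even when the fixed point is known exactly.

**Theorem 3.1.** *Allow $P_\infty$ as an additional input. One two-block step then gives each of $E_t(Q)$, $\phi_t(Q)$ and $P_\infty^-$ exactly. In dimension $r\ge4$, no formula without a Gramian step has an order $m>1$ for any of these three targets.*

The first assertion is (1.1). The second is proved at the end of Section 4.

Two comments on scope are in order. First, the results are local near a scalar model, and they make no claim about procedures that use traces or individual entries.

Second, the lower bounds rely on $\varepsilon$ vanishing at commuting models with $A_a\ne0$. If the error were measured by $\|A_a\|$ alone, every finite order would be free. Indeed, by (2.3), each iteration of $G\mapsto A_s+(A_s^2+RS+[A_a,G])^{1/2}$ gains a factor $O(\|A_a\|)$.

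## 4 Proof of the Lower Bounds

We perturb a commuting model by coupling its modes along a chain. The Taylor coefficients of a target have denominators that vanish when a stable eigenvalue of one mode meets an unstable eigenvalue of another. Free steps never create these denominators, and a Gramian step creates them only in a restricted pattern. An iterated residue detects the difference.

Evaluation on bidiagonal matrices is a standard device in non-commutative function theory [12]. Iterated residues along hyperplanes are also standard; see [13].

If $F$ has order $m$ for $E_t(Q)$, then $(F')^{-1}$ has order $m$ for $(E_t(Q)')^{-1}$, at no extra cost. We use the latter target from now on. Every target then has the form $X$ or $YX^{-1}$ in (1.3).

### 4.1 A Triangular Test Model

We first remove transposition. Treat $A'$ as a separate input, and compute the transpose of each result by a *mirror* step. The mirror of a product is the reversed product of the transposes. The mirror of a block step applies the same $f$ to the matrix with blocks $(M_{b+1-\nu,\,b+1-\mu})'$.

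Give each Gramian step and its mirror a common **level** in $\{1,\dots,d\}$. For Theorem 2.1, the level is the depth of the step. For Theorem 2.2, it is the position of the step among the Gramian steps of the original list. In both cases, the arguments of a Gramian step depend only on Gramian steps of lower level.

Let $\mathcal O$ be the ring of holomorphic germs in $x=(u,v)$ at $(-\gamma,\gamma)$. Define $a,\tilde a,\rho,p^\pm\in\mathcal O$ by
$$a=a_*+\frac{u+v}2,\quad \tilde a=a_*-\frac{u+v}2,\quad \sigma\rho=\frac{(v-u)^2}4-a_*^2,\quad \sigma p^\pm=a_*\pm\frac{v-u}2 .$$
They satisfy
$$
\begin{gathered}
(\omega+\tilde a)(\omega-a)-\sigma\rho=(\omega-u)(\omega-v),\\
\sigma p^+=v+\tilde a=a-u,\qquad \sigma p^-=u+\tilde a=a-v .
\end{gathered}\tag{4.1}
$$

Fix $\eta\in\{0,1\}$ and an odd integer $k\ge1$. The elements of $\mathcal I=\{\eta,\dots,\eta+k\}$ are called *sites*. Each site $j$ has its own variable $x_j=(u_j,v_j)$.

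Let $\mathsf A,\tilde{\mathsf A},\mathsf R$ be the diagonal matrices indexed by $\mathcal I$ with entries $a(x_j),\tilde a(x_j),\rho(x_j)$. Let $N$ have ones on the superdiagonal and zeros elsewhere. The **test model** is the substitution
$$(A,\ A',\ R,\ S,\ Q)\ \longrightarrow\ (\mathsf A,\ \tilde{\mathsf A},\ \mathsf R+N,\ \sigma I,\ qI).$$
Under this substitution, every result and every target is upper triangular. Its diagonal entries are $g(x_j)$ for a single germ $g\in\mathcal O$, which we call its **symbol**.

The map $(u,v)\mapsto(-v,-u)$ exchanges $a$ with $\tilde a$ and fixes $\rho$. By induction, the mirror of a result with symbol $g(u,v)$ has symbol $g(-v,-u)$.

**Lemma 4.1.** *Suppose that (2.1) holds with $m>k$ for the normal models near $\theta_*$ in some dimension $r\ge2k+2$. Then $F=T$ on the test model.*

*Proof.* Formulae and targets respect direct sums. Padding with copies of $\theta_*$, we may assume $r=2k+2$. For complex matrices indexed by $\mathcal I$, put
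$$\langle X,Y\rangle=\Gamma\begin{pmatrix}X&0\\0&Y'\end{pmatrix}\Gamma^{-1},\qquad \Gamma=\frac1{\sqrt2}\begin{pmatrix}I&I\\-\mathrm iI&\mathrm iI\end{pmatrix}.$$
Direct multiplication shows that $\langle X,Y\rangle'=\langle Y,X\rangle$ and that $\langle X,\overline X{}'\rangle$ is real. Consider
$$A=\langle\mathsf A,\tilde{\mathsf A}\rangle,\qquad R=\langle\mathsf R,\mathsf R\rangle+sW,\qquad S=\sigma I,\qquad Q=qI,$$
where $W$ is complex symmetric.

Suppose first that $v_j=-\overline{u_j}$ for all $j$, that $W$ is real, and that $s$ is real and small. This is then a normal model, and its defect is $O(|s|)$. So the Taylor coefficients of $F-T$ in $s$ vanish up to degree $k$.

These coefficients are holomorphic in $(x_j)$ and polynomial in $W$. The conditions just imposed define a real form of the parameter space, containing the base point. Hence the coefficients vanish identically.

Now take $W=\langle N,N\rangle$ and keep the first diagonal block in the basis $\Gamma$. We obtain the test model with $sN$ in place of $N$. Conjugation by $\mathrm{diag}(s^j)$ shows that the $(i,l)$ entries of $F$ and $T$ are homogeneous of degree $l-i\le k$ in $s$. They therefore coincide. $\square$

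### 4.2 A Formal Resonance

We wish to expand around a point at which the $u$-variables of the even sites equal the $v$-variables of the odd sites. The functions in a formula need not continue analytically to such a point. We reach it algebraically instead, using the Taylor morphism of differential algebra (see [14]).

Let $L$ be the fraction field of $\mathcal O$. Choose transcendence bases $\mathcal T_0$ of $L/\mathbb C(u)$ and $\mathcal T_1$ of $L/\mathbb C(v)$. Let $\Omega$ be an algebraic closure of the rational function field over $\mathbb C$ in an indeterminate $\omega_0$ and disjoint copies of $\mathcal T_0$ and $\mathcal T_1$. Sending each basis to its copy, we obtain $\mathbb C$-embeddings
$$\iota_0,\iota_1:L\to\Omega,\qquad \iota_0(u)=\iota_1(v)=\omega_0 .$$
The two copies are algebraically independent over $\mathbb C(\omega_0)$. Hence every element of $\iota_0(L)\cap\iota_1(L)$ is algebraic over $\mathbb C(\omega_0)$.

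Let $\mathcal O_0$ and $\mathcal O_1$ be the rings of holomorphic germs in all the variables of the even sites and of the odd sites, respectively. Introduce formal increments $\delta_j=(z_j,w_j)$ for even $j$ and $\delta_j=(w_j,z_j)$ for odd $j$. For $\chi\in\{0,1\}$ and $G\in\mathcal O_\chi$, set, in multi-index notation,
$$\Theta G=\sum_\alpha\iota_\chi\big((\partial^\alpha G)(x,\dots,x)\big)\,\frac{\delta^\alpha}{\alpha!}.$$
By Leibniz's rule these maps are $\mathbb C$-algebra homomorphisms. They combine into a homomorphism
$$\Theta:\ \mathcal O_0\otimes_{\mathbb C}\mathcal O_1\ \longrightarrow\ \Omega[[w,z]]\subset\mathbb K[[z]],\qquad \mathbb K:=\operatorname{Frac}\Omega[[w]].$$
The two factors involve disjoint sets of variables, so the tensor product is a subring of the germs in all the variables. Thus $\Theta$ extends to the ring $\mathcal R$ of meromorphic germs $G_1/G_2$, with $G_1,G_2$ in the tensor product and $\Theta G_2\neq0$.

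We call $G\in\mathcal R$ a **unit** if $\Theta G$ is an invertible element of $\mathbb K[[z]]$. In that case $1/G$ is also a unit. Every nonzero germ $g(x_j)$ of a single site is a unit, because $\iota_0$ and $\iota_1$ are injective.

A germ in $\mathcal O$ has **colour** $0$ if it is a nonconstant function of $u$ alone. It has colour $1$ if it is a nonconstant function of $v$ alone. Other germs have no colour.

**Lemma 4.2.** *Let $i$ be even, let $j$ be odd, and let $g_0,g_1\in\mathcal O$ be nonconstant. Suppose that $g_0(x_i)-g_1(x_j)$ is not a unit. Then $g_0$ and $g_1$ are algebraic functions of colours $0$ and $1$, respectively. Moreover, $\Theta(g_0(x_i)-g_1(x_j))$ is $z_i-z_j$ times an invertible series.*

*Proof.* The constant term must vanish, so $\iota_0g_0=\iota_1g_1=:y_0$. This element is algebraic over $\mathbb C(\omega_0)$. Clearing denominators in its minimal polynomial gives $\Phi\in\mathbb C[\omega,y]$ with $\Phi(\omega_0,y_0)=0$ and $\partial_y\Phi(\omega_0,y_0)\ne0$.

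By injectivity, $\Phi(u,g_0)=\Phi(v,g_1)=0$, while $\partial_y\Phi(u,g_0)$ and $\partial_y\Phi(v,g_1)$ are nonzero. Differentiating gives $\partial_vg_0=\partial_ug_1=0$.

Let $\psi(z)$ be the unique formal solution of $\Phi(\omega_0+z,\psi(z))=0$ with $\psi(0)=y_0$. Applying $\Theta$ to the two relations shows that $\Theta g_0(x_i)=\psi(z_i)$ and $\Theta g_1(x_j)=\psi(z_j)$. The linear coefficient of $\psi$ is $\iota_0(\partial_ug_0)\ne0$. $\square$

### 4.3 The Denominators of a Formula

For each level $h$, define $\tau_h\subset\{0,1\}$ as follows. We put $\chi\in\tau_h$ if some step of level $h$ has a diagonal block whose symbol has colour $\chi$, and a later diagonal block whose symbol has colour $1-\chi$.

Mirroring reverses the order of the blocks and exchanges the colours. A two-block step and its mirror therefore contribute the same element, if any. Consequently,
$$|\tau_h|\le1\quad\text{in the setting of Theorem 2.2.}\tag{4.2}$$

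An **arc** is a pair of sites $i<l$ of opposite parity, labelled by a level. A **diagram** is a set of arcs. It is **admissible** if every arc $(i,l)$ in it, of level $h$ say, satisfies both conditions below.

* **(a)** The parity of $i$ belongs to $\tau_h$.
* **(b)** List in increasing order $i$, $l$, and all sites between them that are endpoints of some arc of level at least $h$. Along this list, the parity changes at most $b-1$ times.

A diagram **carries** $G\in\mathcal R$ if multiplying $\Theta G$ by some power of $\prod_{\text{arcs}}(z_i-z_l)$ gives an element of $\mathbb K[[z]]$.

**Lemma 4.3.** *On the test model, the $(i,l)$ entry of any result is a finite sum of elements carried by admissible diagrams. These diagrams lie in $[i,l]$, and they use only the levels of Gramian steps on which the result depends.*

*Proof.* We argue by induction along the formula. Inputs and sums are immediate.

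For products, take admissible diagrams lying in $[i,j]$ and $[j,l]$. A site strictly inside an arc of one of them is not an endpoint of an arc of the other. Their union is therefore admissible.

Consider now a block step, and let $g_\mu$ be the symbol of $M_{\mu\mu}$. We use the divided difference formula for a function of a triangular matrix [15, Theorem 4.11]. It expresses the $(i,l)$ entry of the $(\mu,\nu)$ block of $f(\mathbf M)$ as
$$\sum\ f\big[g_{\mu_0}(x_{j_0}),\dots,g_{\mu_n}(x_{j_n})\big]\ \prod_{s=1}^n\big(M_{\mu_{s-1}\mu_s}\big)_{j_{s-1}j_s}.$$
The sum runs over all chains of distinct pairs $(\mu_s,j_s)$ from $(\mu,i)$ to $(\nu,l)$ that are nondecreasing in both coordinates.

Fix a chain and expand the product using the induction hypothesis. Each resulting term is carried by an admissible diagram of *old* arcs. Each old arc lies in one of the intervals $[j_{s-1},j_s]$.

In the divided difference, whenever two nonconstant nodes $y,\tilde y$ belong to sites of opposite parity, apply
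$$f[y,\tilde y,\dots]=\frac{f[y,\dots]-f[\tilde y,\dots]}{y-\tilde y}.$$
When this is no longer possible, all remaining divided differences lie in $\mathcal O_0$ or $\mathcal O_1$.

Call the $s$-th node *active* if the colour of $g_{\mu_s}$ equals the parity of $j_s$. By Lemma 4.2, each denominator $y-\tilde y$ is a unit, except possibly when both nodes are active. In the exceptional case its image is the difference of the corresponding $z$-variables times an invertible series. So the divided difference is carried by the *new* arcs joining any two sites of opposite parity that have active nodes.

The index $\mu_s$ is nondecreasing, and it determines the parity of an active node. The sites of the active nodes therefore change parity at most $b-1$ times. For a one-block step they do not change parity at all, so there are no new arcs.

For a Gramian step, label the new arcs with its level $h$. They satisfy (a) by the definition of $\tau_h$. They satisfy (b) because all old arcs have level below $h$. The old arcs still satisfy (b), because no site of the chain lies strictly inside one of them. $\square$

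### 4.4 An Iterated Residue

Define odd integers $k_h^\chi$ by $k_0^0=k_0^1=1$ and
$$k_h^\chi=\begin{cases}\dfrac{\beta+1}2\,k_{h-1}^\chi+\dfrac{\beta-1}2\,k_{h-1}^{1-\chi}&\text{if }\chi\in\tau_h,\\[2mm] k_{h-1}^\chi&\text{otherwise.}\end{cases}\tag{4.3}$$
From now on we take $k=k_d^\eta$.

We construct sets $\mathcal I_d\subset\dots\subset\mathcal I_0=\mathcal I$, starting from $\mathcal I_d=\{\eta,\eta+k\}$. Consecutive points of $\mathcal I_h$ bound *cells*, and a cell whose left end has parity $\chi$ will have length $k_h^\chi$. To obtain $\mathcal I_{h-1}$, cut each cell with $\chi\in\tau_h$ into $\beta$ cells whose lengths are alternately $k_{h-1}^\chi$ and $k_{h-1}^{1-\chi}$. Leave the other cells unchanged. All lengths are odd, so the points of each $\mathcal I_h$ alternate in parity.

Enumerate the sites as follows: first $\eta$, then $\eta+k$, then the points of $\mathcal I_{d-1}\setminus\mathcal I_d$, then those of $\mathcal I_{d-2}\setminus\mathcal I_{d-1}$, and so on. In this subsection, "earlier" and "later" refer to this enumeration.

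Let $\mathcal B$ be the ring obtained from $\mathbb K[[z]]$ by inverting all differences $z_i-z_j$, $i\neq j$. We define a linear map $\operatorname{Res}:\mathcal B\to\mathbb K$. First set $z_\eta=0$. Then, for each remaining site $j$ in turn, expand in a Laurent series in $z_j$ and keep the coefficient of $z_j^{-1}$. For a later site $l$, the expansion used is
$$(z_l-z_j)^{-1}=\sum_{n\ge0}z_j^{\,n}\,z_l^{-n-1}.$$

**Lemma 4.4.** *If $G$ is carried by an admissible diagram, then $\operatorname{Res}\Theta G=0$.*

*Proof.* Suppose that some site $j\ne\eta$ is joined to no earlier site. The denominators containing $z_j$ then involve only later sites, and the earlier operations do not affect them. When the turn of $j$ comes, there is no pole at $z_j=0$, and the result is zero.

It remains to show that such a site exists. Assume, to the contrary, that every site other than $\eta$ is joined to an earlier one. We claim that every arc with both ends in $\mathcal I_h$ has level greater than $h$.

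The claim is trivial for $h=0$. Assume it for $h-1$. An arc $(i,l)$ with both ends in $\mathcal I_h$ then has level at least $h$. Suppose that its level is exactly $h$.

By (a), the cell of $\mathcal I_h$ starting at $i$ was cut. So $\mathcal I_{h-1}\cap[i,l]$ has at least $\beta+1$ points, of alternating parity. Each of these points strictly between $i$ and $l$ is joined to an earlier site, which must lie in $\mathcal I_{h-1}$. By the induction hypothesis, the joining arc has level at least $h$. The list in (b) therefore has at least $\beta\ge b$ changes of parity. This contradiction proves the claim.

Finally, $\eta+k$ must be joined to $\eta$, the only earlier site. By the claim this arc has level greater than $d$, which is impossible. $\square$

### 4.5 The Residue of the Targets

Write $i=\eta$ and $l=\eta+k$ for the two end sites.

**Lemma 4.5.** *On the test model, $\Theta T_{il}$ belongs to $\mathcal B$ and $\operatorname{Res}\Theta T_{il}\ne0$ in each of the following cases:*

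* *$T=P_\infty$ and $\eta=0$;*
* *$T=P_\infty^-$ and $\eta=1$;*
* *$T=\phi_t(Q)$ or $T=(E_t(Q)')^{-1}$, with either value of $\eta$.*

*Proof.* Set $(\zeta_j,\xi_j)=(u_j,v_j)$ for even $j$, and $(\zeta_j,\xi_j)=(v_j,u_j)$ for odd $j$. Then
$$\Theta\zeta_j=\omega_0+z_j,\qquad \Theta\xi_j\in\Omega+w_j .$$
So the difference of two distinct variables from this family is a unit unless both are $\zeta$'s.

Let $f$ be the function in (1.3). Put $\kappa=0$ for the fixed points and $\kappa=q$ for the other targets. When its rows and columns are grouped by site, $H$ is block bidiagonal with superdiagonal blocks $\binom01\,(1\ \ 0)$. By (4.1), the resolvent of its $j$-th diagonal block is
$$\frac1{(\omega-\zeta_j)(\omega-\xi_j)}\begin{pmatrix}\omega-a(x_j)&\sigma\\ \rho(x_j)&\omega+\tilde a(x_j)\end{pmatrix}.$$
Hence, for $j_1<j_2$,
$$\binom{X_{j_1j_2}}{Y_{j_1j_2}}=\frac1{2\pi\mathrm i}\oint\binom{\sigma}{\omega+\tilde a(x_{j_1})}\frac{\sigma^{j_2-j_1-1}\big(\omega-a(x_{j_2})+\sigma\kappa\big)}{\prod_{j_1\le j\le j_2}(\omega-\zeta_j)(\omega-\xi_j)}\,f(\omega)\,d\omega .\tag{4.4}$$
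Evaluate this integral as a sum of residues at simple poles. Every term lies in $\mathcal R$ and has its image in $\mathcal B$. The denominator $z_i-z_l$ appears only when $(j_1,j_2)=(i,l)$, and then only in the residues at $\zeta_i$ and $\zeta_l$.

Write $\equiv$ for equality modulo terms whose images can be written in $\mathcal B$ without this denominator. Such terms are annihilated by the first residue in $\operatorname{Res}$, which is taken in $z_l$.

Suppose that $T=YX^{-1}$. The diagonal entries of $X$ are units, and back substitution in $TX=Y$ gives
$$T_{il}\equiv(Y_{il}-T_{ii}X_{il})/X_{ll}.$$
In this case put $c(\omega)=(\omega+\tilde a(x_i)-\sigma T_{ii})/X_{ll}$. If instead $T=X$, put $c(\omega)=\sigma$. In both cases (4.4) yields
$$T_{il}\equiv\frac{f(\zeta_i)V(\zeta_i)-f(\zeta_l)V(\zeta_l)}{\zeta_i-\zeta_l},\qquad V(\omega)=\frac{\sigma^{k-1}\,c(\omega)\,\big(\omega-a(x_l)+\sigma\kappa\big)}{\prod_{i\le j\le l}(\omega-\xi_j)\ \prod_{i<j<l}(\omega-\zeta_j)} .$$

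Apply $\Theta$, set $z_i=0$, and take the residue in $z_l$. Both $\zeta_i$ and $\zeta_l$ become $\omega_0$. Up to an invertible series, the outcome is
$$\Theta\Big[\big(f(\zeta_i)-f(\zeta_l)\big)\ c(\zeta_i)\ \big(\zeta_l-a(x_l)+\sigma\kappa\big)\Big]\Big|_{z_i=z_l=0}\ \prod_{i<j<l}z_j^{-1}.$$
The remaining residues extract the constant term of the numerator. It therefore suffices to show that the three factors in brackets are units. Put $\hat p=p^-$ if $\eta=0$, and $\hat p=p^+$ if $\eta=1$.

The first factor is $\pm1$ for the fixed points. For $f(\omega)=e^{t\omega}$ it is a unit by Lemma 4.2, because $e^{tu}$ is not algebraic.

The third factor is $\sigma(\kappa-\hat p(x_l))$, by (4.1). It is a unit because $\hat p$ is not constant.

The second factor is either $\sigma$ or $\sigma(\hat p(x_i)-T_{ii})/X_{ll}$. In the latter case we need the symbol of $T$ to differ from $\hat p$. This holds for $P_\infty$ when $\eta=0$ and for $P_\infty^-$ when $\eta=1$, since their symbols are $p^+$ and $p^-$. For the flow, note that the exponential of a diagonal block of $H$ is invertible and preserves the eigenline spanned by $(1,\hat p)'$. So the symbol of $\phi_t(Q)$ could equal $\hat p$ only if $\hat p$ were the constant $q$, which it is not. $\square$

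### 4.6 End of the Proofs

Let $(T,\eta)$ be one of the cases in Lemma 4.5. Suppose that $F$ has an order $m>k_d^\eta$ on the normal models of some dimension $r\ge2k_d^\eta+2$. Lemma 4.1 gives $F_{il}=T_{il}$. Lemmas 4.3 and 4.4 give $\operatorname{Res}\Theta F_{il}=0$, which contradicts Lemma 4.5.

In these dimensions, the order is therefore at most $k_d^0$ for $P_\infty$ and at most $k_d^1$ for $P_\infty^-$. For $\phi_t(Q)$ and $E_t(Q)$ we may choose $\eta$, so the order is at most $\min(k_d^0,k_d^1)$.

**Theorem 2.1.** The recursion (4.3) gives $k_d^\eta\le\beta^d$, as required.

**Theorem 2.2.** Here $\beta=3$. By (4.2), at most one of the two numbers in (4.3) changes at each level. When one does change, their sum doubles. Hence
$$k_d^0+k_d^1\le2^{d+1}.$$
Both numbers are positive and odd. So each is at most $2^{d+1}-1$, and for $d\ge1$ the smaller one is at most $2^d-1$.

**Theorem 3.1.** Take $d=0$ and $\eta=1$, so that $\mathcal I=\{1,2\}$. By (1.3), the new input $P_\infty$ is analytic and respects direct sums and the similarities used in Lemma 4.1. That lemma therefore still applies.

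On the test model, the $(1,2)$ entry of the equation $\Lambda(P_\infty)=0$ reads $(u_1-v_2)(P_\infty)_{12}+1=0$. Thus $(P_\infty)_{12}=(\xi_2-\xi_1)^{-1}$ is a unit. All entries of the new input are carried by the empty diagram, so Lemma 4.3 also remains valid. The argument above bounds the order by $k_0^1=1$ for each of the three targets. $\square$

## A Appendix: Derivation of Formulae of Order $\beta^d$

Let $P$ and $M$ have order $m$ for $P_\infty$ and $P_\infty^-$. We show that one further level of Gramian steps raises both orders to $\beta m$. Write
$$\begin{pmatrix}I&I\\P&M\end{pmatrix}^{-1}H\begin{pmatrix}I&I\\P&M\end{pmatrix}=\mathbf D+\mathbf W,$$
where $\mathbf D=\mathrm{diag}(D_1,D_2)$ and $\mathbf W$ has zero diagonal blocks. All the blocks are obtained by free steps, since the block inverse requires only $(P-M)^{-1}$.

The graphs of the two fixed points are invariant under $H$, so $\mathbf W=O(\varepsilon^m)$. At $\theta_*$ we have $D_1=\gamma I$ and $D_2=-\gamma I$. Near $\theta_*$, the spectral projector of $\mathbf D+\mathbf W$ for the right half-plane is thus $\Pi=\sum_{n\ge0}\Pi^{(n)}$, where
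$$\Pi^{(n)}=\frac1{2\pi\mathrm i}\oint_{|\omega-\gamma|=\gamma}(\omega-\mathbf D)^{-1}\big[\mathbf W(\omega-\mathbf D)^{-1}\big]^n\,d\omega=O(\varepsilon^{nm}).$$
The term $\Pi^{(n)}$ is block diagonal for even $n$ and has zero diagonal blocks for odd $n$.

Each nonzero block of $\Pi^{(n)}$ is the corner of some $f(\mathbf M)$, with $f$ the indicator of the right half-plane. Here $\mathbf M$ is block bidiagonal. Its $n+1$ diagonal blocks alternate between $D_1$ and $D_2$, and its superdiagonal holds the matching blocks of $\mathbf W$. Since $\beta-1\le b$, all terms with $n\le\beta-2$ can be computed at a single level.

Truncating the series there changes $\Pi_{21}$ by $O(\varepsilon^{\beta m})$ and $\Pi_{11}$ by $O(\varepsilon^{(\beta-1)m})$. Since $\Pi_{21}=O(\varepsilon^m)$, it changes $K=\Pi_{21}\Pi_{11}^{-1}$ by $O(\varepsilon^{\beta m})$. The range of $\Pi$ is the graph of $K$, whence
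$$P_\infty=(P+MK)(I+K)^{-1}.$$
We obtain order $\beta m$ for $P_\infty$. The left half-plane gives the same order for $P_\infty^-$, at the same level. Starting from (2.2), depth $d$ yields order $\beta^d$ for both fixed points.

Finally,
$$\mathbb S_t=\mathbb S_\infty-e^{tB'}\mathbb S_\infty e^{tB},\qquad \mathbb S_\infty=(P_\infty-P_\infty^-)^{-1}.$$
So (1.1) computes $E_t(Q)$ and $\phi_t(Q)$ from the two fixed points by free steps alone. These targets therefore also have formulae of depth $d$ and order $\beta^d$. This completes the proof of Theorem 2.1. $\square$
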